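# The Optimal Lookahead Regret of Recovering Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a recovering bandit, the mean reward of an arm is an unknown function of the time since its last play. For recovery functions drawn from Gaussian processes, Pike-Burke and Grünewälder bounded the Bayesian $d$-step lookahead regret by $\tilde O(\sqrt{dKT\gamma_T})$ and asked for lower bounds. Under the same assumptions, we show that the smallest achievable regret is
$$\kappa_d\log^2T+O(\log T\log\log T),$$
where $\kappa_d$ is given by a finite formula. This holds for every kernel, every number of arms and every depth $d$. For nonsingular kernels, $\kappa_d$ has a bound that does not depend on $d$. When $\kappa_d=0$, the optimal regret is $O(\log T)$. We also prove that the existing lookahead UCB and posterior sampling algorithms have regret $O(\log^2T)$, and that they can be suboptimal by an unbounded factor.

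## 1. Introduction

A learner in a multi-armed bandit problem repeatedly picks an arm and collects a noisy reward. The classical model keeps the mean reward of each arm fixed. This fits poorly when the arms are recommendations, since the appeal of an item depends on how recently it was offered. Recovering bandits (Pike-Burke and Grünewälder, 2018, 2019) give each of the $K$ arms a recovery function, drawn from a Gaussian process, on a finite set $\mathcal Z$ of waiting times. Play is divided into blocks of $d$ rounds. Each block is compared with the best sequence of $d$ arms from the state in which it began.

The main theorem of Pike-Burke and Grünewälder (2018) bounds this lookahead regret by
$$O\Big(\sqrt{KT\gamma_T\log(K^dT|\mathcal Z|)}\Big)\tag{1}$$
for a UCB algorithm, with a similar bound for Thompson sampling. Here $\gamma_T$ is the maximal information gain. They do not use gaps between rewards, because recovery functions can cross. They leave open both lower bounds and the role of $d$.

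We determine how the optimal regret grows with $T$ on every instance of their model. The square root in (1) can be replaced by $\log^2T$, and our upper and lower bounds agree to within $O(\log T\log\log T)$.

The main difficulty is that the benchmark depends on the learner, whose plays determine the state at the start of each block. Several periodic schedules, with different rewards, can therefore all have zero regret. When two sequences of arms are nearly tied, the learner may be able to avoid the states where it has to choose between them. It may also be able to settle the comparison at no cost by following another schedule. Our constant counts only the ties that allow neither. We attain it with an algorithm that steers the state for this purpose.

## 2. Related Work

The closest work is that of Pike-Burke and Grünewälder (2018, 2019). The later paper removes the dependence on $d$ when no arm is repeated within a block, but its bounds still grow at least as fast as $\sqrt T$. We know of no published improvement to this rate for lookahead regret. Kleinberg and Immorlica (2018), Basu et al. (2019), Cella and Cesa-Bianchi (2020) and Laforgue et al. (2022) study related models, with frequentist guarantees against other benchmarks.

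For ordinary bandits, Lai (1987) proved that the optimal Bayesian regret is asymptotic to a constant times $\log^2T$; see also Kaufmann (2018). His constant integrates the prior over the set where the best arms tie, and ours follows this idea. Atsidakou et al. (2023) obtain finite-time $O(\log^2T)$ bounds for ordinary bandits by integrating a gap-dependent bound over the prior. Section 5.2 uses their approach. In these papers the benchmark does not depend on the learner's actions.

Our price for a tie is a local form of the program of Graves and Lai (1997), whose linear case is treated by Lattimore and Szepesvári (2017). Its dual is an optimal design problem in the sense of Elfving (1952). Choosing experiments according to the currently favoured hypothesis goes back to Chernoff (1959), and we combine this with successive elimination (Even-Dar et al., 2006). Ortner (2010) and Tranos and Proutiere (2021) analyse deterministic decision processes through their cycles. Degenne and Koolen (2019) study pure exploration with several correct answers. Our one-coordinate threshold arguments adapt the isolation method (Mulmuley et al., 1987; Beier and Vöcking, 2006).

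## 3. Problem Definition

There are $K\ge2$ arms. Each has an *age* in $\mathcal Z=\{0,\dots,z_{\max}\}$, and the state $Z_t$ is the vector of ages. After a round, the played arm has age $0$ and the other arms are one round older. We cover both published treatments of the largest age.

- **Forced rule** (2018). The ages are distinct, $z_{\max}\ge K$, and an arm of age $z_{\max}$ has to be played.
- **Capped rule** (2019). Ages stop increasing at $z_{\max}\ge1$, and every arm is always available.

The set of states is $\mathcal S$, and the initial state is fixed. Playing arm $j$ at age $z$ returns $f_j(z)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$ known. The $f_j$ are independent centred Gaussian processes with known kernels and variances at most one. The kernels may differ between arms and may be singular.

We call $e=(j,z)$ a *pair*, write $f_e=f_j(z)$, and let $N=K|\mathcal Z|$. We can represent the prior as
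$$f_e=\langle\phi_e,\theta\rangle,\qquad\theta\sim\mathcal N(0,I_r),$$
where the vectors $\phi_e$ span $\mathbb R^r$ and $|\phi_e|\le1$. The matrix with rows $\phi_e$ is $\Phi$, and $\varphi$ is the standard normal density.

The letter $C$ denotes a positive constant that may change between occurrences. It may depend on $K$, $z_{\max}$, $d$, $\sigma$ and the kernels. It never depends on $T$, $\theta$, the policy, or the tuning parameter $\varepsilon$ below. The same applies to $O(\cdot)$ and $\Omega(\cdot)$ unless stated otherwise.

## 4. Defining the Regret

**Lookahead regret.** A *leaf* $i$ consists of a state, called its *root*, and an admissible sequence of $d$ plays from that state. Its reward $M_i$ is the sum of $f_e$ over these plays, which is a linear function of $\theta$. Its *gap* is $\max_{i'}M_{i'}-M_i$, where $i'$ ranges over leaves with the same root. The lookahead regret $R_T^{(d)}$ is the sum of the gaps of the leaves played in the first $T/d$ blocks. We take $T$ to be a multiple of $d$, since rounding changes the expected regret by $O(1)$. The case $d=1$ is the instantaneous regret.

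The optimal Bayesian regret is
$$\mathfrak R_T^*=\inf_\pi\mathbb E\big[R_T^{(d)}(\pi)\big].$$
The infimum includes policies that know $T$, randomise, and react to rewards within a block.

**Cycles.** Form the directed multigraph on $\mathcal S$ in which each leaf is an edge from its root to its final state. A *cycle* is a closed walk with no repeated vertex, and a *lap* is one traversal of it. For a cycle $c$, let $x_{c,e}$ be the number of plays of $e$ in a lap. Let $\ell_c(\theta)$ be the sum of the gaps in a lap, and put
$$A_c=\sum_ex_{c,e}\phi_e\phi_e^\top.$$
We call $c$ *free* at $\theta$ if $\ell_c(\theta)=0$. A free cycle always exists, since we can follow optimal leaves until a root repeats. A strongly connected component of a graph is *closed* if no edge leaves it.

**Walls.** If two leaves have a common root and $M_i\not\equiv M_{i'}$, then $\{M_i=M_{i'}\}$ is a hyperplane in $\mathbb R^r$. Let $\mathcal H$ be the finite set of these hyperplanes. A *chamber* is a connected component of the complement of their union. A *wall* is a connected component of what remains of one hyperplane when the others are removed. The set of optimal leaves is constant on each chamber and each wall, and hence so is the set of free cycles.

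We orient a wall $W$ by choosing a unit normal $\nu$. The wall separates a chamber $W^+$, into which $\nu$ points, from a chamber $W^-$. We call $W$ **hard** if no cycle is free on both $W^+$ and $W^-$.

Let $\mathcal C_W$ be the set of cycles that are free on $W$. For $c\in\mathcal C_W$, the function $\ell_c$ is linear on $W^+$ and vanishes on $W$. Therefore
$$\ell_c(\theta)=g_c\langle\nu,\theta\rangle\quad\text{on }W^+$$
for some $g_c\ge0$. We fix cycles $c^+$ and $c^-$ that are free on $W^+$ and $W^-$ respectively. By continuity, both belong to $\mathcal C_W$.

For an oriented hard wall, define
$$V(W)=\max\big\{\langle\nu,v\rangle^2:\ v^\top A_cv\le g_c\text{ for all }c\in\mathcal C_W\big\},\qquad p(W)=\frac{\mu(W)}{\sqrt{2\pi}},\tag{2}$$
where $\mu$ is the standard Gaussian measure on the hyperplane containing $W$. Lemma 8 shows that the maximum exists. Finally, let
$$\kappa_d=\frac{\sigma^2}{2}\sum_Wp(W)V(W),\tag{3}$$
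where the sum takes each hard wall once in each orientation.

## 5. Optimal Regret for Gaussian Process Recovery

**Theorem 1** *Under either rule, for all kernels and every $d\ge1$,*
$$\mathfrak R_T^*=\kappa_d\log^2T+O(\log T\log\log T).$$
*If $\kappa_d=0$, then $\mathfrak R_T^*=O(\log T)$. If a hard wall exists, then $\mathfrak R_T^*=\Omega(\log T)$.*

**Proof** The lower bounds are proved in Appendix B. The upper bounds follow from Theorem 2, with $\varepsilon=1/\log T$ and $\varepsilon=1/2$ respectively. ∎

To interpret (3), consider a parameter at a small distance $u$ from a hard wall. The learner pays about $2\sigma^2V(W)\log(Tu^2)/u$ to find out which side it is on. The prior density of such parameters is about $p(W)$, and
$$\int_{T^{-1/2}}^1\frac{\log(Tu^2)}u\,du=\frac14\log^2T.$$

### 5.1 An Optimal Lookahead Algorithm

Algorithm 1 first looks for a cycle that is known to be free, or for a single hard wall near $\theta$. In the second case it tests the sign of $u=\langle\nu,\theta\rangle$. Moving from one cycle to another takes at most $C$ rounds (Lemma 7), and we leave these moves implicit.

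For each hard wall we fix an orientation. Lemma 8 supplies three vectors of weights on $\mathcal C_W$. The vectors $w^+$ and $w^-$ are nearly optimal designs on $W^+$ and $W^-$, and $w^0$ is a design that does not depend on $\varepsilon$. An *experiment of size $q$* with weights $w$ plays $\lceil qw_c\rceil$ laps of each $c\in\mathcal C_W$. It returns an estimate with law $\mathcal N(u,\sigma^2/q)$.

---

**Algorithm 1** Localise and test

**Input:** $\varepsilon\in(0,1/2]$.

For $i=1,2,\dots$, run *Localise* afresh in an epoch of $\tau=d\,2^{2^i}$ rounds.

*Localise.* Let $n=\lceil2\sigma^2\log(2N\tau^2)\rceil$, and let $G_1$ be the union of all cycles. For stages $k=1,2,\dots$:

1. Play $2^kn$ laps of every cycle and $4^kn$ laps of every cycle in $G_k$. Let $\hat f$ be the vector of sample means from these laps. Let $B$ be the open ball with centre $\Phi^+\hat f$ and radius $2\sqrt N\|\Phi^+\|2^{-k/2}$, where $\Phi^+$ is the pseudoinverse.
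2. If some cycle is free throughout $B$, repeat it until the epoch ends. Otherwise, if $B$ meets just one hyperplane of $\mathcal H$, the intersection lies in a hard wall $W$. Run *Test*$(W)$ until the epoch ends.
3. If neither case applies, delete each leaf of $G_k$ whose estimated reward is more than $2d\,2^{-k}$ below that of another leaf of $G_k$ with the same root. Let $G_{k+1}$ be a closed strongly connected component of the remaining graph. If leaves of $G_{k+1}$ with a common root always have the same function $M_i$, repeat a cycle of $G_{k+1}$ until the epoch ends.

*Test*$(W)$. If this test was used in an earlier epoch, resume it where it stopped. Otherwise, begin with an experiment of size $1$ and weights $w^0$. For $k=0,1,\dots$:

1. The experiments so far have total size $q_k=(1+\varepsilon)^k$. Let $\hat u_k$ be the size-weighted mean of their estimates, let $X_k=\sqrt{q_k}\,\hat u_k/\sigma$, and let $\pm$ be its sign.
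2. Play $\lceil\varepsilon^2q_k\exp\{(1-\varepsilon)X_k^2/2\}\rceil$ laps of $c^\pm$.
3. Run an experiment of size $\varepsilon q_k$. Use $w^\pm$ if $X_k^2>4\log(1/\varepsilon)$, and $w^0$ otherwise.

---

**Theorem 2** *For $\varepsilon\in(0,1/2]$ and $T\ge8$, Algorithm 1 satisfies*
$$\mathbb E[R_T^{(d)}]\le(1+C\varepsilon)\kappa_d\log^2T+C\log(1/\varepsilon)\log T+\frac C\varepsilon\log\log\frac T\varepsilon.$$

**Proof** See Appendix C. ∎

For a fixed $\varepsilon$ the algorithm does not use $T$. The optimal constant can thus be approached arbitrarily closely without knowing the horizon.

### 5.2 UCB and Thompson Sampling

The rate in (1) can also be improved without changing the algorithm. Let $\eta_t(i)$ and $\varsigma_t^2(i)$ be the posterior mean and variance of $M_i$ at the start of a block. The algorithm $d$RGP-UCB plays the leaf that maximises $\eta_t(i)+\alpha_t\varsigma_t(i)$, where
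$$\alpha_t^2=2\log\big(K^d(t+d-1)^2|\mathcal Z|\big).$$
For $d$RGP-TS we use the 2019 version, which draws $\tilde f$ from the posterior and plays a leaf that is optimal for $\tilde f$.

Let $\Delta_{\min}$ be the smallest positive gap of any leaf, or $\infty$ if there is none. For nonsingular kernel matrices, let $s^2=\min_e\operatorname{Var}(f_e\mid f_{-e})>0$, where $f_{-e}$ lists all other pairs.

**Theorem 3** *Let $\alpha^2=2\log(K^dT^2|\mathcal Z|)$, and suppose that $\mathbb P(\Delta_{\min}\le x)\le Lx$ for all $x>0$. Then $d$RGP-UCB and $d$RGP-TS satisfy*
$$\mathbb E[R_T^{(d)}]\le16+8Nd\alpha+64LNd^2\sigma^2\alpha^2(1+\log T).$$
*A finite $L$ exists for all kernels. For nonsingular kernel matrices one can take $L=\min\{N^{2d},\,dN|\mathcal Z|^K\}/s$.*

**Corollary 4** *For any kernels with unit variances, the instantaneous regret of both algorithms is $O((1+\sigma^2)N^3\log^2(NT))$, with an absolute implied constant.*

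**Proof** Both statements are proved in Appendix D. ∎

### 5.3 Choice of Kernel and Depth

The number of terms in (3) can be very large. Their sum nevertheless has a bound that is linear in the number of pairs and independent of the depth.

**Theorem 5** *Suppose that the kernel matrices on $\mathcal Z$ are nonsingular.*

*(i) Under either rule and for every $d$,*
$$\kappa_d\le\frac{\sigma^2K|\mathcal Z|}{2\sqrt{2\pi}\,s}.$$

*(ii) Under the capped rule, $\kappa_d>0$ for every $d$. Under the forced rule, $\kappa_d>0$ for $d=1$ and for every $d\ge2K^2+z_{\max}+1$.*

**Proof** See Appendix E. ∎

This covers squared exponential and Matérn kernels. At a fixed lengthscale their spectral densities on the integers are bounded below, so $s$ is bounded below uniformly in $z_{\max}$.

The linear kernel behaves differently. Under the forced rule, every cycle plays every arm at some positive age, so every $A_c$ is positive definite. The constraint for $c^+$ in (2) then forces $v=0$. Hence $\kappa_d=0$ and $\mathfrak R_T^*=O(\log T)$ at every depth.

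## 6. Examples

**Constant recovery functions.** Let $f_j\equiv\theta_j$. Under the capped rule, the hard walls are those on which the two best arms tie, and each has $V=1/\sqrt2$. Writing $F$ for the standard normal distribution function, we get
$$\kappa_d=\frac{\sigma^2}2K(K-1)\int\varphi^2F^{K-2}=\frac{\sigma^2}2\,\mathbb E\max_j\theta_j.$$
This agrees with the formula of Lai (1987).

Under the forced rule, every $A_c$ is positive definite, so $\kappa_d=0$. For $d=1$, a tie between the two best arms is still hard. A cycle that is free on both sides could make only forced plays, and these fill only $K$ out of every $z_{\max}+1$ rounds. Thus $\mathfrak R_T^*=\Theta(\log T)$.

**An avoidable tie.** UCB and Thompson sampling can keep paying for a comparison that the learner need not make.

**Proposition 6** *Take the capped rule with $K=2$, $z_{\max}=3$, $d=1$ and initial state $(0,1)$. Let $f_j(0)=f_j(3)=0$, and let the other four values be independent standard normal variables. Then $\mathfrak R_T^*<1$ for every $T$, while $1$RGP-UCB and $1$RGP-TS have regret $\Theta(\log^2T)$.*

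**Proof** See Appendix D. ∎

## 7. Conclusion

We have determined the optimal Bayesian lookahead regret of recovering bandits up to $O(\log T\log\log T)$. This replaces the square-root rate, supplies lower bounds, and shows that for nonsingular kernels the leading constant stays bounded as the depth grows.

The constants in our remainder terms can be exponential or worse in the size of the instance, so (1) can be the better bound at short horizons. Algorithm 1 enumerates cycles and is not computationally efficient. Under the forced rule, Theorem 1 holds at every depth, but we have not decided whether $\kappa_d>0$ for nonsingular kernels at the intermediate depths omitted from Theorem 5(ii).

# Appendix

## Appendix A. Preliminaries

Every gap is at most $2d|\theta|$. Since there are finitely many leaves, two leaves that define a hyperplane $H\in\mathcal H$ satisfy
$$|M_i-M_{i'}|\ge\operatorname{dist}(\theta,H)/C.\tag{4}$$

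Under the forced rule, call a state *regular* if it contains a zero. Under the capped rule, call it regular if it results from some $z_{\max}$ consecutive plays. States on cycles are regular, as are successors of regular states.

**Lemma 7** *Every regular state can be reached from every state in exactly $n$ rounds, for each $n\ge2K^2+z_{\max}+1$. The union of all cycles is strongly connected and contains every leaf at each of its roots. Every pair is used by some cycle.*

**Proof** Under the capped rule, the last $z_{\max}$ plays determine the state, which gives the first claim.

Under the forced rule, a sequence is admissible exactly when no age exceeds $z_{\max}$. Call a sequence that plays each arm once a *pass*. A first pass in decreasing order of age is admissible, because the $i$th oldest arm has age at most $z_{\max}-i+1$. Between consecutive passes we may move one arm to the front of the order, since no age then exceeds $K$. Thus $K$ further passes produce any desired order.

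We may also keep the order and precede a pass by an extra play of its first arm. Using passes of lengths $K$ and $K+1$, we can spend any number of rounds that is at least $K(K-1)$.

Label the arms so that their target ages are $0=z_1<\dots<z_K$, and end with a pass in the order $K,\dots,1$. Then play arm $K$ once, followed by arm $i$ for $z_{i+1}-z_i$ rounds, for $i=K-1,\dots,1$. Arm $i$ has age $i+z_K-z_{i+1}\le z_K$ when its turn comes. So this sequence is admissible, and it reaches the target in $z_K+1$ rounds. Adding the lengths proves the first claim.

Taking $n$ to be a multiple of $d$ shows that the regular states and their leaves form a strongly connected graph. This graph is the union of all cycles.

It remains to find a regular state at which $(j,z)$ can be played. Under the capped rule, play $j$ for $z_{\max}$ rounds and then another arm for $z$ rounds. Under the forced rule, give arm $j$ age $z$, and give the other arms distinct ages in $\{0,\dots,z_{\max}-1\}\setminus\{z\}$, including $0$ if $z\ne0$. ∎

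The next lemma shows that an unavoidable tie can always be resolved using cycles that are free on the wall.

**Lemma 8** *Let $W$ be an oriented hard wall. The maximum in (2) exists. For every $\varepsilon\in(0,1/2]$ there are weights $w_c\ge0$, $c\in\mathcal C_W$, with*
$$\sum_cw_cA_c\succeq\nu\nu^\top,\qquad\sum_cw_cg_c\le(1+C\varepsilon)V(W),\qquad\sum_cw_c\le C\varepsilon^{-2}.$$

**Proof** Consider the graph of leaves that are optimal on $W$. Every root has an outgoing edge. Choose a closed strongly connected component and a cycle in it. Since $W$ is hard, some leaf $i$ of this cycle is suboptimal on one of the adjacent chambers. Let $i'$ be a leaf with the same root that is optimal on that chamber.

By continuity, $i'$ is optimal on $W$. Because the component is closed, $i'$ belongs to it. Hence both leaves lie on cycles in $\mathcal C_W$. The linear function $M_{i'}-M_i$ is nonzero and vanishes on $W$, so it is a nonzero multiple of $\langle\nu,\cdot\rangle$. It follows that $\nu$ lies in the range of $\sum_{c\in\mathcal C_W}A_c$. We may restrict $v$ in (2) to this range, where the feasible set is compact. So the maximum $V=V(W)$ exists.

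Let $A_0=\sum_{c:g_c=0}A_c$. Every sufficiently short vector in $\ker A_0$ is feasible. If $V=0$, then $\nu$ is orthogonal to $\ker A_0$. A large constant weight on the cycles with $g_c=0$ then proves the lemma.

Now let $V>0$. Maximise $\langle\nu,v\rangle$ subject to $v^\top A_cv\le g_c+\varepsilon^2$ for all $c\in\mathcal C_W$. Let $v_*$ be a maximiser and $\beta$ the maximum. The projection $v'$ of $v_*$ onto $\ker A_0$ satisfies $|v_*-v'|\le C\varepsilon$. Therefore $v'/(1+C\varepsilon)$ is feasible in (2), and $\beta^2\le(1+C\varepsilon)V$.

The point $0$ is strictly feasible in the relaxed problem. The Karush–Kuhn–Tucker conditions give $\lambda_c\ge0$ such that $A=\sum_c\lambda_cA_c$ satisfies
$$\nu=Av_*,\qquad\beta=v_*^\top Av_*=\sum_c\lambda_c(g_c+\varepsilon^2).$$
By Cauchy–Schwarz, $\langle\nu,v\rangle^2\le\beta\,v^\top Av$ for every $v$. The weights $w_c=\beta\lambda_c$ therefore satisfy the first inequality. The other two follow from $\sum_cw_c(g_c+\varepsilon^2)=\beta^2$. ∎

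We obtain $w^+$ and $w^-$ by applying the lemma in the two orientations, and $w^0$ by applying it with $\varepsilon=1/2$. An experiment of size $q$ has a design matrix $G\succeq q\nu\nu^\top$. Least squares therefore gives an unbiased Gaussian estimate of $u$ with variance $\sigma^2\nu^\top G^+\nu\le\sigma^2/q$. We add independent Gaussian noise to make the variance exactly $\sigma^2/q$.

## Appendix B. Lower Bounds

Fix a policy. Let $P_\theta$ be the law of its history given $\theta$, and let $R(\theta)$ be its expected regret under $P_\theta$.

The played leaves form a walk. Removing a cycle whenever a root repeats splits this walk into $n_c$ copies of each cycle $c$ and a path with fewer than $|\mathcal S|$ edges. Since gaps are nonnegative,
$$R(\theta)\ge\sum_c\mathbb E_\theta[n_c]\,\ell_c(\theta).\tag{5}$$

**Lemma 9** *Suppose that $T\ge2d|\mathcal S|$ and that $\ell_c(\theta)+\ell_c(\theta')\ge\delta$ for all cycles $c$. Put $h=\theta-\theta'$ and $\mathrm{KL}=\mathrm{KL}(P_\theta\|P_{\theta'})$. Then*
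$$R(\theta)+R(\theta')\ge\frac{\delta T}Ce^{-\mathrm{KL}},\qquad\mathrm{KL}\le\frac1{2\sigma^2}\sum_c\mathbb E_\theta[n_c]\,h^\top A_ch+C|h|^2.$$

**Proof** Every history has $\sum_cn_c\ge T/(2d|\mathcal S|)$. By (5),
$$R(\theta)+R(\theta')\ge\frac{\delta T}{2d|\mathcal S|}\int\min(dP_\theta,dP_{\theta'}).$$
The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) states that this integral is at least $\frac12e^{-\mathrm{KL}}$.

If $e_t$ is the pair played in round $t$, the chain rule gives $\mathrm{KL}=\mathbb E_\theta\sum_t\langle\phi_{e_t},h\rangle^2/(2\sigma^2)$. Splitting this sum into the cycles and the remaining path gives the second inequality. ∎

**Proof of the lower bounds in Theorem 1.** Let $T$ be large and put $\varepsilon=1/\log T$. We may assume that the Bayesian regret $\mathfrak R$ of the policy is at most $\kappa_d\log^2T$.

Fix an oriented hard wall with $V=V(W)>0$. Rescaling a maximiser of (2) gives a vector $v$ with
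$$\langle\nu,v\rangle=1,\qquad v^\top A_cv\le g_c/V\quad(c\in\mathcal C_W).$$
Let $B$ consist of the points of $W$ that have norm at most $1/\varepsilon$ and distance at least $\varepsilon$ from every other hyperplane. Then $\mu(B)\ge\mu(W)-C\varepsilon$. For $\theta_0\in B$ and $T^{-1/2}\le u\le\varepsilon^2$, set
$$\theta=\theta_0+u\nu,\qquad\theta'=\theta-(1+\varepsilon)uv.$$
Both points are within $C\varepsilon^2$ of $\theta_0$, and $\langle\nu,\theta'\rangle=-\varepsilon u$. Thus $\theta\in W^+$ and $\theta'\in W^-$.

For $c\in\mathcal C_W$, we have $\ell_c(\theta)=g_cu$ and $\ell_c(\theta')=g'_c\varepsilon u$, where $g'_c$ is the slope for the opposite orientation. Hardness means that $g_c+g'_c>0$.

For $c\notin\mathcal C_W$, (4) gives $\ell_c(\theta_0)\ge\varepsilon/C$. Since $\ell_c$ is Lipschitz, $\ell_c(\theta)\ge\varepsilon/C\ge u/(C\varepsilon)$. For large $T$, every cycle therefore satisfies
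$$\ell_c(\theta)+\ell_c(\theta')\ge\frac{\varepsilon u}C,\qquad v^\top A_cv\le\frac{\ell_c(\theta)}{uV}.$$
Lemma 9 and (5) now give
$$\frac{(1+\varepsilon)^2}{2\sigma^2V}\,uR(\theta)+C\ \ge\ \mathrm{KL}\ \ge\ \log(Tu^2)-\log\Big(\frac{Cu}\varepsilon\big[R(\theta)+R(\theta')\big]\Big).\tag{6}$$

The map $\theta\mapsto\theta'$ is linear with determinant $-\varepsilon$. On our region, the Lebesgue density of $\mu(d\theta_0)\,du$ is within a constant factor of the prior density at both $\theta$ and $\theta'$. Hence
$$\iint\big[R(\theta)+R(\theta')\big]\,\mu(d\theta_0)\,du\le C\mathfrak R/\varepsilon.$$

Integrate (6) against $\mu(d\theta_0)\,du/u$. For large $T$, the total mass $m$ of this measure lies in $[1,\log T]$. By Jensen's inequality, the last logarithm in (6) has integral at most
$$m\log\frac{C\mathfrak R}{\varepsilon^2m}\le C\log T\log\log T.$$
The integral of $\log(Tu^2)$ is $\frac14\mu(B)\log^2(T\varepsilon^4)$. Consequently
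$$\iint R(\theta)\,\mu(d\theta_0)\,du\ge\frac{\sigma^2}2V\mu(W)\log^2T-C\log T\log\log T.$$

The prior is $\mu(d\theta_0)\varphi(u)\,du$, and $\varphi(u)\ge(1-\varepsilon)/\sqrt{2\pi}$ on the region. Regions for different oriented walls are disjoint. Indeed, a point in one of them is within $\varepsilon^2$ of exactly one hyperplane, and its projection and side identify the oriented wall. Summing over walls gives
$$\mathfrak R\ge\kappa_d\log^2T-C\log T\log\log T.$$

For the last claim of the theorem, fix any hard wall, a compact set $B\subset W$ with $\mu(B)>0$, and a small constant $u_0>0$. For $\theta_0\in B$ and $T^{-1/2}\le u\le u_0$, apply Lemma 9 to $\theta_0\pm u\nu$ and to the first $d\lfloor u^{-2}/d\rfloor$ rounds. We can take $\delta=u/C$, and $\mathrm{KL}\le C$. Later gaps are nonnegative, so
$$R(\theta_0+u\nu)+R(\theta_0-u\nu)\ge\frac1{Cu}.$$
Integrating over the prior gives $\mathfrak R=\Omega(\log T)$. ∎

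## Appendix C. Theoretical Results for Algorithm 1

Call an epoch *good* if, in each completed stage $k$, the error $|\hat f_e-f_e|$ is at most $2^{-k}$ for pairs used in $G_k$ and at most $2^{-k/2}$ for all other pairs.

Every edge of the strongly connected graph $G_k$ lies on a cycle, and every pair is used by a cycle. The two kinds of sample means therefore use at least $4^kn$ and $2^kn$ observations. Given $\theta$, an epoch fails to be good with probability at most $2N\tau e^{-n/(2\sigma^2)}\le1/\tau$. Failure thus contributes at most $C$ to the Bayesian regret of an epoch.

**Lemma 10** *In a good epoch, a cycle chosen by Localise for repetition is free at $\theta$, and Test$(W)$ is called only if $\theta\in W^+\cup W\cup W^-$. The stages of Localise, on the event that the epoch is good, contribute at most $C\log\tau$ to the Bayesian regret.*

**Proof** In a good epoch, each ball $B$ contains $\theta$. This justifies the choice of a cycle in step 2. If $B$ meets just one hyperplane, the intersection is convex and so lies in one wall. The two sides of $B$ then lie in the adjacent chambers. If no cycle is free throughout $B$, the wall is hard.

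Each leaf of $G_k$ has estimation error at most $d\,2^{-k}$. By induction, $G_k$ contains all optimal leaves at each of its roots. Such a leaf is never deleted, and passing to a closed component keeps all remaining outgoing edges. Every leaf of $G_{k+1}$ therefore has gap at most $4d\,2^{-k}$. If the stopping condition in step 3 holds, all its leaves are optimal.

It follows that stage $k$ has regret at most $C(1+|\theta|)2^kn$. Let $\Delta_1\le\Delta_2$ be the distances from $\theta$ to the two nearest hyperplanes, with the value $\infty$ if there are too few. By (4), step 3 stops the procedure once $2^{-k}<\Delta_1/C$. Step 2 stops it once $2^{-k/2}<\Delta_2/C$. The total regret of the stages is at most
$$C(1+|\theta|)\big(1+\min\{\Delta_1^{-1},\Delta_2^{-2}\}\big)\log\tau.$$

If $\nu_H$ is a unit normal to $H$, then
$$\min\{\Delta_1^{-1},\Delta_2^{-2}\}\le(\Delta_1\Delta_2)^{-2/3}\le\sum_{H\ne H'}\big|\langle\nu_H,\theta\rangle\langle\nu_{H'},\theta\rangle\big|^{-2/3}.$$
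The two inner products in each term have a nondegenerate joint Gaussian law. Since $8/9<1$, each term has a finite moment of order $4/3$. Hölder's inequality completes the proof. ∎

We give each test its own independent supply of noise. Given $\theta$, its entire course is then defined regardless of when it is called. The algorithm executes an initial segment of this course, and each resumption costs at most $C|\theta|$ in addition.

**Lemma 11** *For an oriented hard wall $W$, the first $T$ rounds of its test, on the event $\theta\in W^+$, contribute at most*
$$(1+C\varepsilon)\frac{\sigma^2}2p(W)V(W)\log^2T+C\log(1/\varepsilon)\log T+\frac C\varepsilon\log\log\frac T\varepsilon$$
*to the Bayesian regret.*

**Proof** The test treats the two orientations symmetrically. Fix $\theta\in W^+$ and put $u=\langle\nu,\theta\rangle>0$. The law of each estimate given the past does not depend on the chosen weights. Hence $X_k\sim\mathcal N(a_k,1)$, where $a_k=u\sqrt{q_k}/\sigma$.

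For a nonincreasing function $h\ge0$, comparison with an integral gives
$$\sum_{k\ge0}\varepsilon q_kh(a_k)\le(1+\varepsilon)\frac{\sigma^2}{u^2}\int_0^\infty2a\,h(a)\,da.$$
If $X$ is standard normal, then $\int_0^\infty2a\,\mathbb P(X+a\le b)\,da=\mathbb E(b-X)_+^2\le b^2+1$. Therefore
$$\sum_k\varepsilon q_k\mathbb P(X_k\le b)\le(1+\varepsilon)\frac{\sigma^2(b^2+1)}{u^2},\qquad\sum_k\varepsilon q_ke^{-a_k^2/2}\le\frac C{u^2}.\tag{7}$$

Let $Q$ be the total size of the experiments begun in the first $T$ rounds. The experiment after $X_k$ can begin only if $\varepsilon^2q_ke^{(1-\varepsilon)X_k^2/2}\le T$. When $q_k\ge u^{-2}$, this requires $X_k\le b$, where $b>0$ is given by
$$b^2=\frac2{1-\varepsilon}\log\frac{1+Tu^2}{\varepsilon^2}.$$
By (7),
$$\mathbb E_\theta Q\le1+(1+\varepsilon)\frac{1+\sigma^2(b^2+1)}{u^2}.\tag{8}$$

We first leave aside travel and the rounding of lap counts. A lap of $c\in\mathcal C_W$ costs $g_cu\le Cu$, and a lap of $c^+$ costs nothing. Put $\lambda=2\sqrt{\log(1/\varepsilon)}$. There are four sources of expected regret.

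1. Experiments with $w^+$ cost at most $(1+C\varepsilon)V(W)\,u\,\mathbb E_\theta Q$, by Lemma 8.
2. Experiments with $w^0$, apart from the first, require $X_k\le\lambda$. By (7), all of them together cost at most $Cu+C(\lambda^2+1)/u$.
3. Experiments with $w^-$ require $X_k<-\lambda$, which has probability at most $\varepsilon^2e^{-a_k^2/2}$. They cost at most $Cu\varepsilon^{-2}$ per unit of size, and so at most $C/u$ in total.
4. For the laps of $c^-$ in step 2, we have
$$\mathbb E_\theta\big[e^{(1-\varepsilon)X_k^2/2}\mathbb I\{X_k\le0\}\big]\le e^{-a_k^2/2}\int_{-\infty}^0\frac{e^{-\varepsilon x^2/2}}{\sqrt{2\pi}}\,dx\le\varepsilon^{-1/2}e^{-a_k^2/2}.$$
By (7), these laps cost at most $C/u$.

Using (8), the sum of the four contributions is at most
$$(1+C\varepsilon)\frac{2\sigma^2V(W)\log(1+Tu^2)}u+\frac{C\log(1/\varepsilon)}u+Cu.\tag{9}$$
It is also at most $CTu$, so the range $u<T^{-1/2}$ contributes at most $C$ to the Bayesian regret.

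On the event $\theta\in W^+$, the variable $u$ has subprobability density
$$\rho(u)=\varphi(u)\,\mu\{\theta_0:\theta_0+u\nu\in W^+\}.$$
If $\theta_0+u\nu\in W^+$ but $\theta_0\notin W$, then $\theta_0$ is within $u$ of another hyperplane. Hence $\rho(u)\le\min\{\varphi(u),\,p(W)+Cu\}$, and
$$\int_{T^{-1/2}}^\infty\rho(u)\frac{\log(1+Tu^2)}u\,du\le\frac{p(W)}4\log^2T+C\log T.$$
Integrating (9) gives the first two terms of the lemma.

Travel and rounding cost at most $C|\theta|$ for each experiment begun. The number of these experiments is $1+\log Q/\log(1+\varepsilon)$. By (8), $\mathbb E_\theta Q\le C(1+u^{-2})\log(T/\varepsilon)$. Jensen's inequality bounds the expected cost, given $\theta$, by
$$\frac{C|\theta|}\varepsilon\Big(\log(1+u^{-2})+\log\log\frac T\varepsilon\Big).$$
Its prior expectation gives the last term. ∎

**Proof of Theorem 2.** The lengths of the epochs begun by round $T$ satisfy $\sum\log\tau\le C\log T$. By Lemma 10, localisation, failed epochs and resumptions together contribute at most $C\log T$. All remaining regret comes from tests called in good epochs. Almost surely, $\theta$ then lies in a chamber adjacent to the tested wall. Summing Lemma 11 over the oriented hard walls gives the result. ∎

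## Appendix D. Theoretical Results for $d$RGP-UCB and $d$RGP-TS

**Proof of Theorem 3.** Consider a block beginning at time $t$. Let $I_t$ be the played leaf, $I_t^*$ an optimal leaf and $\Delta_t$ the gap of $I_t$. Define
$$\xi_t=\max_i\big(|M_i-\eta_t(i)|-\alpha_t\varsigma_t(i)\big)_+,$$
where $i$ ranges over leaves at the current root. A standard normal variable satisfies $\mathbb E(|X|-a)_+\le e^{-a^2/2}$ for $a\ge0$. There are at most $K^d$ leaves, each with $\varsigma_t(i)\le d$. Thus $\mathbb E\xi_t\le d/(t+d-1)^2$, and the sum over blocks is at most $2$.

For each algorithm we construct variables $\Gamma_t,\zeta_t\ge0$ such that
$$\mathbb E\Delta_t\le\mathbb E\Gamma_t,\quad\Gamma_t\in\{0\}\cup[\Delta_{\min},\infty),\quad\Gamma_t\le4\alpha\varsigma_t(I_t)+\zeta_t,\quad\sum_t\mathbb E\zeta_t\le8.\tag{10}$$

For UCB, the selection rule gives $\Delta_t\le2\alpha\varsigma_t(I_t)+2\xi_t$. We take $\Gamma_t=\Delta_t$ and $\zeta_t=2\xi_t$.

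For Thompson sampling, let a tilde denote evaluation at $\tilde f$, and break ties for $I_t$ and $I_t^*$ by the same rule. Given the history, $(f,I_t^*)$ and $(\tilde f,I_t)$ are exchangeable, as in Russo and Van Roy (2014). Put $\tilde\Delta_t=\tilde M_{I_t}-\tilde M_{I_t^*}$ and
$$\Gamma_t=(\Delta_t+\tilde\Delta_t)\,\mathbb I\{\varsigma_t(I_t^*)\le\varsigma_t(I_t)\}.$$
Exchangeability gives $\mathbb E\Delta_t=\frac12\mathbb E[\Delta_t+\tilde\Delta_t]\le\mathbb E\Gamma_t$. Almost surely, $\Delta_t=0$ implies $M_{I_t}\equiv M_{I_t^*}$, and then $\Gamma_t=0$. Finally,
$$\Delta_t+\tilde\Delta_t\le2\alpha\varsigma_t(I_t)+2\alpha\varsigma_t(I_t^*)+2\xi_t+2\tilde\xi_t.$$
So (10) holds with $\zeta_t=2\xi_t+2\tilde\xi_t$.

Let $\omega_t=8\alpha\varsigma_t(I_t)$. From (10),
$$\Gamma_t\le2\zeta_t+\omega_t\,\mathbb I\{\omega_t\ge\Delta_{\min}\}.$$
As is usual for semi-bandits (Chen et al., 2013), charge each block to a pair in its leaf with the fewest previous observations. If that number is $n$, then every pair in the leaf has posterior variance at most $\min\{1,\sigma^2/n\}$. Hence $\omega_t\le8\alpha d\min\{1,\sigma/\sqrt n\}$. Blocks charged to the same pair have different values of $n$. It follows that
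$$\mathbb E[R_T^{(d)}]\le16+8Nd\alpha+N\sum_{n=1}^T\frac{8\alpha d\sigma}{\sqrt n}\,\mathbb P\Big(\Delta_{\min}\le\frac{8\alpha d\sigma}{\sqrt n}\Big),$$
which gives the stated bound.

It remains to bound $L$. There are at most $N^{2d}$ distinct nonzero differences $Y=M_i-M_{i'}$, and each satisfies $\mathbb P(|Y|\le x)\le x/\sqrt{\operatorname{Var}Y}$. So $L$ can be taken finite. For nonsingular kernels, $Y$ has a nonzero integer coefficient on some $f_e$, and so $\operatorname{Var}Y\ge s^2$. This gives $L=N^{2d}/s$.

For the other bound, fix a root, a pair $e$ and the values $f_{-e}$. The best leaf reward is a convex piecewise linear function of $f_e$, with slopes in $\{0,\dots,d\}$. It has at most $d$ breakpoints. The probability that one lies in $[f_e,f_e+x]$ is at most $dx/s$.

A leaf with gap in $(0,x]$ uses some pair $e$ more often than a given optimal leaf does. It catches up with that leaf when $f_e$ is raised by at most $x$, so such a breakpoint exists for this $e$. A union bound over roots and pairs gives $L=dN|\mathcal Z|^K/s$. ∎

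**Proof of Corollary 4.** For $d=1$, each nonzero difference involves two different arms and has variance $2$. We can therefore take $L=N^2$. ∎

**Proof of Proposition 6.** Always playing arm 1 has Bayesian regret at most $\mathbb E[f_2(1)_++f_2(2)_+]<1$. The upper bounds for UCB and Thompson sampling follow from Theorem 3.

For the lower bounds, generate the reward sequence of each pair in advance. Let $E$ be the event that all running means for $f_1(1)$ and $f_2(2)$ are at least $1$. It has positive probability, since a Gaussian random walk with positive drift stays nonnegative with positive probability. On $E$, the UCB indices of these two pairs are always positive.

For Thompson sampling, add to $E$ the following requirement: for both pairs and every $n\ge0$, the first sample used for the pair after $n$ observations is positive. Given reward sequences as above, these requirements are independent. Their failure probabilities are at most $1/2$ and are summable. So $E$ still has positive probability.

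On $E$, the algorithm always plays arm 1 at state $(1,0)$ and arm 2 at state $(0,2)$. It therefore visits $(0,1)$ at least once in every three rounds. There it chooses between a known reward $0$ and $f_2(1)$. The variables that define $E$ are independent of $f_2(1)$ and its observations.

Conditionally on those variables, the first $\lfloor T/3\rfloor$ such decisions form a policy for the capped instance $f_1\equiv0$, $f_2\equiv\theta\sim\mathcal N(0,1)$. This instance has the single hard wall $\{0\}$, with $V=1$ on the negative side. Its constant $\kappa_1$ is positive, so Theorem 1 gives regret $\Omega(\log^2T)$. ∎

## Appendix E. Bounds on the Constant

Here $\Phi$ is invertible, so we may use $f\in\mathbb R^N$ as the parameter.

**Proof of Theorem 5(i).** Fix an oriented hard wall and write $\langle\nu,\theta\rangle=\sum_eb_ef_e$. On $W^+$,
$$\ell_{c^-}=\sum_e(y_e-x_{c^-,e})f_e=g_{c^-}\sum_eb_ef_e,$$
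where $y_e\ge0$ counts the plays of $e$ in optimal leaves at the roots of $c^-$. Hardness gives $g_{c^-}>0$. Comparing coefficients shows that $x_{c^-,e}\ge g_{c^-}|b_e|$ whenever $b_e<0$. The same argument on $W^-$ shows that $x_{c^+,e}>0$ whenever $b_e>0$.

Let $v$ be feasible in (2), and put $h_e=\langle\phi_e,v\rangle$. The constraint for $c^+$ forces $h_e=0$ on the pairs used by $c^+$. The constraint for $c^-$ gives $\sum_{e:b_e<0}|b_e|h_e^2\le1$. By Cauchy–Schwarz,
$$V(W)\le\sum_{e\in P(W)}|b_e|,\qquad P(W)=\{e:\ b_e<0,\ x_{c^+,e}=0\}.\tag{11}$$

Fix $e$, and consider a line along which only $f_e$ varies. We claim that it meets at most one oriented hard wall with $e\in P(W)$.

Suppose that it meets such a wall at $f$. Since $c^+$ does not use $e$, the nonnegative function $\ell_{c^+}$ is nondecreasing in $f_e$. So $c^+$ is free on the open set obtained from $W^+$ by lowering $f_e$ by arbitrary nonnegative amounts. As $b_e<0$, this set contains every point of the line below $f$. None of those points can lie on a hard wall. Thus $f$ is the lowest point of the line on a hard wall, and $b_e<0$ determines the orientation. This proves the claim.

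Let $\psi$ be the prior density of $f$. Changing variables from $f_e$ to $\langle\nu,\theta\rangle$ gives
$$|b_e|\,p(W)=\int_W\psi(f)\,df_{-e},$$
where $W$ is parametrised by $f_{-e}$. By the claim, the walls with $e\in P(W)$ have disjoint projections onto the coordinates $f_{-e}$. The conditional density of $f_e$ is at most $1/(\sqrt{2\pi}\,s)$. Hence
$$\sum_{W:\,e\in P(W)}|b_e|\,p(W)\le\frac1{\sqrt{2\pi}\,s}.$$
Summing over $e$ and using (11) completes the proof. ∎

**Lemma 12** *Suppose that there are a pair $e$ and a nonempty open set of values of $f_{-e}$, each of which has a threshold with the following property. For $f_e$ slightly below the threshold, no free cycle uses $e$. For $f_e$ slightly above it, every free cycle uses $e$. Then $\kappa_d>0$.*

**Proof** For almost every $f_{-e}$, the corresponding line lies in no hyperplane of $\mathcal H$ and meets no intersection of two of them. Choose such a value in the open set. Free cycles are constant on chambers, so the threshold lies on a wall $W$ that the line crosses. No cycle is free on both sides, so $W$ is hard.

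Orient $W$ so that $W^+$ lies below the threshold. Cycles with $g_c=0$ then do not use $e$. A sufficiently short nonzero vector $v$ that changes only $f_e$ is feasible in (2), and $\langle\nu,v\rangle\ne0$. Hence $V(W)>0$. Since $W$ is relatively open, $p(W)>0$ as well. ∎

**Proof of Theorem 5(ii).** We verify the hypothesis of Lemma 12 in each case. Write $m=z_{\max}$. In the first two cases, all rewards are measured relative to $f_1(0)$. This changes no gap, and the threshold is $f_e=0$.

*Capped rule.* Take $e=(2,m)$. Let $f_1(z)\in(-2,-1)$ for $z\ge1$, let $|f_e|<1/d$, and let all other pairs of arms $j\ge2$ have reward below $-3$. The leaf that plays only arm 1 earns more than $-2$. Optimal leaves therefore use only arm 1 and the pair $e$.

Suppose that $f_e>0$. A free cycle avoiding $e$ would play only arm 1, with arm 2 at age $m$. Replacing the last play of a leaf by arm 2 would improve it. So every free cycle uses $e$.

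Suppose that $f_e<0$. Once arm 1 has age $0$, the unique optimal continuation is to keep playing it, both in the current block and in later ones. The pair $e$ cannot be played twice in a row, so every free cycle plays arm 1. It follows that no free cycle uses $e$.

*Forced rule, $d=1$.* Take $e=(K,m-1)$ and $|f_e|<1$. Let $f_1(z)\in(1,2)$ for $z\ge1$, let $f_j(m-1)>2$ for $1<j<K$, and let all other pairs of arms $j\ge2$ have reward below $-1$. At an unforced state, arm 1 earns at least $0$. A free cycle therefore plays arms $j\ge2$ only at ages $m-1$ and $m$, and it does not use $e$ if $f_e<0$.

Suppose that $f_e>0$ and that a free cycle avoids $e$. Then arm $K$ is played exactly every $m+1$ rounds. For $1<j<K$, successive playing times of arm $j$ decrease by $0$ or $1$ modulo $m+1$. If they ever decreased, periodicity would take them through every residue, including that of arm $K$. This is impossible. Thus all arms $j\ge2$ have period $m+1$. Arm 1 occupies the other $m+2-K\ge2$ residues and is never forced.

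Arm 1 cannot be played immediately before an arm $1<j<K$, because that arm would have age $m-1$ and a larger reward. The residues of arm 1 therefore form one run, which ends just before arm $K$. In the last round of this run, arm 1 has age $0$ and $e$ is available with a larger reward. This contradicts the freeness of the cycle.

*Forced rule, $d\ge2K^2+m+1$.* Take $e=(1,0)$ and
$$f_j(z)=7d^2(K+1-j)(z+1)+\xi_j(z),$$
where $|\xi_e|\le3d$ and $|\xi_{e'}|<1$ for $e'\ne e$. In a leaf from $Z$ to $Z'$, the sum of $z+1$ over the plays of arm $j$ is $Z_j+d-Z'_j$. Apart from a term that depends only on the root, the reward of the leaf is therefore
$$-7d^2\sum_j(K+1-j)Z'_j,$$
plus a perturbation of absolute value at most $3d^2$.

The displayed term is uniquely maximised at $Z^*=(0,1,\dots,K-1)$, with a margin of at least $7d^2$. By Lemma 7, $Z^*$ can be reached from every root. So every optimal leaf ends at $Z^*$, and the free cycles are exactly the optimal loops at $Z^*$.

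Write $d=aK+b(K+1)$ with integers $a\ge0$ and $b\ge1$. Play $a+b$ passes in the order $K,\dots,1$, and precede $b$ of them by one extra play. If the extra plays use arm $K$, this is a loop that avoids $e$. If they use arm 1, it is a loop that uses $e$.

The best reward of a loop using $e$, minus the best reward of a loop avoiding $e$, is continuous and strictly increasing in $\xi_e$. It is negative at $-3d$ and positive at $3d$. Its zero is the required threshold. ∎
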